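# Error-Correcting Reference by Description in Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A description sent to many receivers has to work for all of them, although each knows the domain a little differently. We ask how long such a description must be. The domain is the random graph $G(N,1/2)$, with $B$ shared names, each carried by $N/B\ge2$ nodes. A receiver's copy may differ from the sender's, arbitrarily, in up to $t$ pairs at every node. Computation is unrestricted. For large $N$ and $\sqrt N\ln N\le t\le10^{-6}N$, we prove that referring to one node takes

$$\Theta\left(\min\left\{\frac{t^2\Lambda^2}{N},\ t\Lambda\right\}\right)\text{ bits},\qquad \Lambda=\max\left\{1,\ \ln\frac{t^2}{NB}\right\}.$$

In particular, with no distinguishing names and $t$ a small fixed fraction of $N$, one reference costs $\Theta(N\log N)$ bits. This is the order of a translation table for all the nodes.

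## 1 Introduction

A published description is read by people its author will never meet. The phrase "John Williams, who wrote the music for Jaws" separates the composer from the guitarist, but only for a reader who has the film's credits right. An author who expects mistakes adds further facts, so that each reader can afford to be wrong about a few.

Programs face the same problem. Suppose a catalogue announces a correction to one of its entries. Its subscribers use their own identifiers, and their copies have drifted from the original in ways the publisher cannot see. The one announcement must lead every subscriber to the right entry.

Guha and Gupta [11] model such references as descriptions of nodes in a graph. When the copies agree, they estimate that about $\log^2N$ bits suffice, even without names. They compare the resolution of a slightly wrong description to the decoding of a Hamming code, and they list broadcast to receivers of unknown knowledge among their next steps.

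We take the comparison with Hamming codes literally. How long is a description that corrects *every* pattern of at most $t$ differences per node? How much do ambiguous names help? Is a subgraph the right thing to send?

We determine the length up to constant factors for $G(N,1/2)$ with equally frequent names, for $\sqrt N\ln N\le t\le10^{-6}N$. Below this range, polylogarithmically many bits suffice. At its upper end, the cost of identifying one node is proportional to the total ambiguity of all $N$ nodes.

## 2 Background

Guha [10] and Guha and Gupta [11] treat differences between the copies as random, and estimate description sizes using mutual information and shared salience. We take from them the model, the ambiguity of a name and the use of landmark nodes. Requiring correctness for every admissible receiver makes our question a zero-error side information problem in the sense of Witsenhausen [16].

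Graph alignment asks for the correspondence between two graphs when both are available in full. Cullina and Kiyavash [7] study its limits under random noise. Mao, Rudelson and Tikhomirov [13] construct node signatures that tolerate random noise, and Ameen and Hajek [2] allow corrupted nodes. The robustly self-ordered graphs of Goldreich and Wigderson [9] are far from their own relabelings, so their nodes remain recognizable to someone who knows the whole original.

Closest to our error model are Eppstein et al. [8]. For graph watermarking, they bound the adversary's changes at each node, and identify nodes by degree rank and by adjacency to nodes of high degree. This needs $t$ to be below the gaps between the largest degrees, which are $o(\sqrt N)$. We know of no earlier determination of the number of bits needed for a reference under such changes.

Marton's coupling proof [14] of the blowing-up lemma [1] readily gives the lower bound $\Omega(t^2/N)$, as we recall in Appendix B.2. That bound never exceeds order $N$ and does not depend on the names. Our main contribution is the sharp bound, which exploits the receiver's inability to tell namesakes apart.

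The proof needs a transportation inequality for distributions with small bias (Lemma 1). To prove it we follow entropy along a heat flow, as Otto and Villani [15] do, and combine smoothing with Fourier estimates, as Bobkov and Ledoux [4] do. The lemma is related in spirit to bounds on the covering radius of a code in terms of its dual distance; see Bazzi [3].

## 3 Communication model

1. The domain has $N$ nodes and $B$ names. Each name is carried by $n=N/B\ge2$ nodes, and all parties see the names. Let $\Gamma$ be the group of permutations of the nodes that preserve names.

2. The sender holds a uniformly random undirected graph $G$. We write $G_{uv}=1$ for an edge and $G_{uv}=-1$ for a non-edge, and $\mu$ for the uniform measure on graphs.

3. For an integer $t$, a graph $H$ is a *$t$-variant* of $G$ if every node lies in at most $t$ pairs on which $G$ and $H$ differ. A receiver holds $\pi H$, where $H$ is any $t$-variant and $\pi\in\Gamma$ represents his private numbering.

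4. The sender computes a message $M\in\{0,1\}^\ell$ from $G$ and a node $X$. Every receiver applies the same rule $\operatorname{dec}$ to the message and his own graph. There is no limit on computation.

5. The message is *safe* if $\operatorname{dec}(M,\pi H)=\pi(X)$ for every $t$-variant $H$ of $G$ and every $\pi\in\Gamma$.

Let $L(N,B,t)$ be the least $\ell$ for which some scheme produces a safe message with probability at least $1/2$, over uniform $G$ and $X$.

## 4 Quantifying Sharing

### 4.1 Shared Language

The ambiguity of a name is $A=\ln n$. The case $B=1$, where $A=\ln N$, is that of no shared language.

### 4.2 Shared Domain Knowledge

Degrees fluctuate by about $\sqrt N$, and a variant can move them by $t$. We measure the disagreement by $\theta$, and combine it with the ambiguity in $\Lambda$:

$$\theta=\frac{t^2}{N},\qquad \Lambda=\max\Big\{1,\ \ln\frac{\theta}{B}\Big\}=\max\Big\{1,\ A-2\ln\frac Nt\Big\}.$$

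### 4.3 Description Shapes

We use two shapes. Each involves $D$ landmark nodes, which the receiver must search for along with $X$.

A *counting description* sorts the other nodes into cells by name and by adjacency to the landmarks. For each cell, it says whether most of the cell is adjacent to $X$.

A *subgraph description* selects further nodes, called witnesses. It lists their names and their adjacencies to $X$ and the landmarks.

The lower bound applies to all messages, whatever their shape.

## 5 Description size for safe reference

**Problem Statement:** Determine the order of $L(N,B,t)$, uniformly in the number of names and the number of differences.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $N$, all divisors $B\le N/2$ of $N$, and all integers $t$ with $\sqrt N\ln N\le t\le10^{-6}N$,*

$$c_1\min\{\theta\Lambda^2,\ t\Lambda\}\ \le\ L(N,B,t)\ \le\ c_2\min\{\theta\Lambda^2,\ t\Lambda\}.\tag{1}$$

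*The upper bound is attained by a scheme that, for a $1-o(1)$ fraction of graphs, is safe for all nodes $X$.*

The proofs are in the appendices. We first look at what (1) says in several situations.

### 5.1 Purely Structural Descriptions

For $B=1$ the lengths are as follows.

| Differences per node | Bits for one reference |
|---|---|
| $t\le\sqrt{N\ln N}$ | $O(\log N\,(\log\log N)^2)$ |
| $t=\lfloor N^\gamma\rfloor$, fixed $1/2<\gamma<1$ | $\Theta(N^{2\gamma-1}\log^2N)$ |
| $N/\ln N\le t\le10^{-6}N$ | $\Theta(t\log N)$ |

The first row is only an upper bound. It follows from Appendix A.1 with $t=\lceil\sqrt{N\ln N}\rceil$.

### 5.2 A Constant Fraction of Differences

Fix $0<\delta\le10^{-6}$ and let $t=\lfloor\delta N\rfloor$. Then (1) becomes

$$L=\Theta_\delta(NA).$$

A full translation table between two numberings is an element of $\Gamma$, and $\log|\Gamma|=B\log n!=\Theta(NA)$. So one safe reference is as long as such a table, up to a constant factor.

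### 5.3 Language vs Knowledge trade off

When $t\Lambda\le N$, the cost is $\Theta(\theta\Lambda^2)$. More names reduce it until $B$ reaches about $\theta$. From then on it stays at $\Theta(\theta)$, even if each name has only two bearers.

### 5.4 Counts vs Subgraphs

Any subgraph description with at most $t$ pairs can be made exactly true of a namesake of $X$. To do so, exchange the two nodes in the description and overwrite the resulting pairs in $G$. A subgraph that is matched literally therefore needs more than $t$ pairs.

For $t=\lfloor N^\gamma\rfloor$ with $1/2<\gamma<1$, counting descriptions are polynomially shorter than this. When $t\Lambda>10^{-5}N$, subgraph descriptions attain the order in (1).

### 5.5 Non-identifying descriptions

The lower bound comes from the following statement. Let $\Gamma_X$ consist of the elements of $\Gamma$ that fix $X$. A $\Gamma_X$-invariant set of graphs is a property of $X$ that does not depend on private numbering.

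**Theorem 2.** *There is an absolute constant $c>0$ such that, for $N,B,t$ as in Theorem 1, some $\Gamma$-invariant set $\mathcal T$ of graphs with $\mu(\mathcal T)=1-o(1)$ has the following property. If $X$ is a node, $\mathcal A\subseteq\mathcal T$ is $\Gamma_X$-invariant, and*

$$\mu(\mathcal A)\ge e^{-k},\qquad k=c\min\{\theta\Lambda^2,\ t\Lambda\},$$

*then at least $2/3$ of all graphs are $t$-variants of members of $\mathcal A$.*

Thus a short description of a node in a typical graph can be made true of a prescribed node in most other graphs.

Some restriction to typical graphs is necessary when $\Lambda$ is large. The property "$X$ has degree at least $N/2+2t$" has measure $e^{-O(\theta)}$, yet few graphs have a $t$-variant with this property.

## 6 Conclusion

In the model and range of Theorem 1, a sender who must be understood by every receiver needs the number of bits in (1), and counts or subgraphs achieve it. Several questions remain.

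- Our receivers search through tuples of landmarks. We do not know whether the same lengths can always be reached with polynomial-time decoding.
- We have not determined the exact order below $\sqrt N\ln N$. Nor have we optimized the constant $10^{-6}$.
- Sparse graphs and names of unequal frequency are not covered.

## Appendices

- **Appendix A:** the upper bound in Theorem 1.
- **Appendix B:** Theorem 2 and the lower bound in Theorem 1.
- **Appendix C:** the transportation inequality used in Appendix B.

Throughout, $N$ is sufficiently large, and all $o(\cdot)$ terms are uniform in $B$ and $t$. We use three standard facts.

**(F1)** Suppose a function of $r$ independent variables changes by at most $2$ when one variable changes. Then it deviates from its mean by $a$ or more, in a given direction, with probability at most $e^{-a^2/2r}$ [5].

**(F2)** Let $Y$ be a centred sum of $r$ signs, either independent or sampled without replacement from a fixed list. Then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2r/2}$ for all real $\lambda$ [12]. Hence, for $h\ge1$, the maximum of $|Y|$ over at most $2^h$ such sums has mean at most $\sqrt{2r\ln2^{h+1}}\le2\sqrt{hr}$.

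**(F3)** If each coordinate of a random vector belongs to exactly two of a family of subvectors, their entropies sum to at least twice the entropy of the vector [6]. The same holds for conditional entropies.

## A Construction of Descriptions

Both constructions choose auxiliary nodes that depend only on $X$. They define a test on nodes that does not depend on the receiver's numbering. We show that, except with probability $o(1/N)$ over $G$, the following holds in every $t$-variant:

$$X\text{ passes, and every other node that passes is auxiliary.}\tag{2}$$

The sender transmits two descriptions with disjoint sets of auxiliary nodes. Only $X$ passes both tests. A union bound then covers all $X$.

Section A.1 gives length $O(\theta\Lambda^2)$ when $t\Lambda\le10^{-5}N$, and Section A.2 gives $O(t\Lambda)$ otherwise. Since $\theta\Lambda^2=(t\Lambda)^2/N$, this proves the upper bound in (1).

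### A.1 Counting Descriptions

Here we assume only that $\theta\ge\ln N$ and $t\Lambda\le10^{-5}N$.

Merge the names into $B'=\min\{B,\lceil\theta\rceil\}$ groups, each covering at least $N/(2B')$ nodes. Choose $D$ so that $K=B'2^D$ satisfies

$$10^8\,\theta\Lambda^2\le K<2\cdot10^8\,\theta\Lambda^2.$$

Using $\theta/B'\le e^\Lambda$ and the assumption on $t\Lambda$, we get

$$D+1\le31\Lambda,\qquad K\le N/50,\qquad \sqrt{NK}\ge10^4\,t\Lambda.$$

Let $w=(w_0,\dots,w_D)$ be a tuple of distinct nodes in a graph $H$. The *cell* of a node $u$ outside $w$ consists of its group and the vector $(H_{uw_1},\dots,H_{uw_D})$. There are $K$ cells.

The true tuple consists of $X$ followed by $D$ auxiliary landmarks. For each cell $z$ of the true tuple in $G$, the sender transmits the sign $\sigma_z$ of

$$Y_z=\sum_{u\text{ in cell }z}G_{uX},$$

taking $\sigma_z=1$ if $Y_z=0$. Define

$$\operatorname{score}_H(w)=\sum_{u\notin w}\sigma_{\operatorname{cell}(u)}H_{uw_0}.$$

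A node passes if it is the first entry of a tuple with score at least $\sqrt{NK}/10$.

**The true tuple.** Each group has at least $2^DN/(2K)\ge25\cdot2^D$ nodes, so at least half of them lie outside the tuple. Thus $Y_z$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$, and its variance $v$ is at least $N/(4K)\ge1$. Since $\mathbb EY_z^4\le v+3v^2\le4v^2$, Hölder's inequality gives

$$\mathbb E|Y_z|\ge\frac{v^{3/2}}{(\mathbb EY_z^4)^{1/2}}\ge\frac{\sqrt v}{2}.$$

The true score in $G$ is $\sum_z|Y_z|$, so its mean is at least $\sqrt{NK}/4$. Changing one node's pairs to the tuple changes it by at most $2$. By (F1), it is at least $\sqrt{NK}/5$ except with probability $e^{-K/800}$.

**False tuples.** Fix $w$ with $w_0$ outside the true tuple. Condition on all pairs except those joining $w_0$ to nodes outside both tuples. This fixes the message and the cells for $w$. Apart from at most $D+1$ terms, the score in $G$ is now a sum of independent fair signs. It exceeds $D+1+\sqrt{NK}/20$ with probability at most $e^{-K/800}$. The union bound over tuples gives $N^{D+1}e^{-K/800}=o(1/N)$.

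**Variants.** Passing to a $t$-variant affects at most $(D+1)t$ terms of any score. The score therefore moves by at most $62t\Lambda<\sqrt{NK}/100$. The true score stays above the threshold, and the false scores stay below it. This proves (2). The two descriptions use $2K=O(\theta\Lambda^2)$ bits.

### A.2 Subgraph Descriptions

Now let $t\Lambda>10^{-5}N$, with $t$ in the range of Theorem 1. Then $\Lambda>10$, so $\Lambda=A-2\ln(N/t)$. It follows that

$$N/t\le e^{A/2},\qquad B\le\theta\le t,\qquad 10<A\le\Lambda+2\ln(10^5\Lambda)=O(\Lambda).$$

The auxiliary nodes are $D=\lceil40A\rceil$ landmarks and $m=1000t$ witnesses. The true tuple again consists of $X$ and the landmarks. The sender lists the witnesses in order of name, so their names take at most $m+B$ bits. She also lists the $(D+1)m$ entries of $G$ between the true tuple and the witnesses. The length is $O(tA)=O(t\Lambda)$.

A tuple $w=(w_0,\dots,w_D)$ *fits $H$ with tolerance $t$* if there is a name-preserving injection $\phi$, from the witnesses to the nodes outside $w$, with the following property. For each $i$, the entry $H_{w_i\phi(j)}$ differs from the listed entry for at most $t$ witnesses $j$. A node passes if it is the first entry of such a tuple.

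The true tuple fits every $t$-variant. Any tuple that fits a $t$-variant also fits $G$ with tolerance $2t$. It remains to rule out such tuples when $w_0$ is neither $X$ nor auxiliary.

**Few nodes look alike.** The *profile* of $u\notin w$ is $(G_{uw_1},\dots,G_{uw_D})$. Two namesakes outside $w$ are *twins* if their profiles differ in at most $D/5$ places. By (F1), a given pair are twins with probability at most $e^{-0.18D}$. Disjoint pairs are independent.

Since $eNn/t\le e^{2A}\le e^{D/20}$, the probability that some tuple has $t$ disjoint pairs of twins is at most

$$N^{D+1}(eNn/t)^te^{-0.18Dt}\le N^{D+1}e^{-0.13Dt}=o(1/N).$$

For each $w$, choose a maximal family of disjoint twin pairs by a fixed rule applied to the profiles. Call the nodes in these pairs *exceptional*. Outside the event just bounded, there are at most $2t$ of them.

For a witness $j$, at most one non-exceptional node outside $w$ has the name of $j$ and a profile within distance $D/10$ of the listed profile of $j$. Indeed, two such nodes would be twins. Call this node $\phi^*(j)$ when it exists.

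**False tuples.** Suppose $w$ has at most $2t$ exceptional nodes and fits $G$ with tolerance $2t$, through $\phi$. At most $20t$ witnesses have more than $D/10$ profile errors. At most $2t$ are sent to exceptional nodes, and at most $2t$ have an error at $w_0$. So there is a set of $m-24t$ witnesses on which $\phi^*$ is defined and injective, and on which $G_{w_0\phi^*(j)}$ equals the listed entry.

If $w_0$ is neither $X$ nor auxiliary, then the message and $\phi^*$ depend only on pairs that avoid $w_0$. Conditioning on those pairs, such a set exists with probability at most

$$\binom m{24t}2^{-(m-24t)}\le2^{-m/2}.$$

There are at most $N^{D+1}=e^{O(\ln^2N)}$ tuples, so (2) follows. ∎

## B Derivation of the Lower Bound

### B.1 Reduction to Theorem 2

Suppose a scheme of length $\ell$ is safe with probability at least $1/2$. Fix a node $X$ for which it is safe on at least half of all graphs. For each message $M$, let $\mathcal A_M$ be the set of $G\in\mathcal T$ for which $M$ is a safe reference to $X$. By the definition of safety, $\mathcal A_M$ is $\Gamma_X$-invariant. Some $M$ has $\mu(\mathcal A_M)\ge2^{-\ell}/3$.

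Let $\mathcal H$ be the set of $t$-variants of members of $\mathcal A_M$. Let $\pi$ exchange $X$ with a namesake $X'$. Given $M$, the decoder returns $X$ on $\mathcal H$ and $X'$ on $\pi\mathcal H$. These two sets are therefore disjoint, so $\mu(\mathcal H)\le1/2$.

Theorem 2 now forces $2^{-\ell}/3<e^{-k}$. Since $k\ge c\theta\to\infty$, this is the lower bound in (1).

It remains to prove Theorem 2. Let $\nu$ be uniform on $\mathcal A$, so that $\nu\le e^k\mu$. We shall couple a random $G\in\mathcal A$ with a uniform graph $H$, so that $H$ is a $t$-variant of $G$ with probability at least $3/4-o(1)$. We first choose a large absolute constant $\Lambda_0\ge24$, and then a small $c$.

### B.2 Bounded $\Lambda$

We use the sequential coupling of [14], which we call the *greedy coupling*. Reveal the entries of $G$ in a fixed order. Let $\sigma_e$ be the sign of the conditional mean of $G_e$ given the earlier entries. Set $\sigma_e=1$ when this mean is zero or the history is impossible. Draw $G_e$ from its conditional law, together with a fair sign $H_e$, so that $\sigma_eG_e\ge\sigma_eH_e$.

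For a set $F$ of pairs, put $W_F=\sum_{e\in F}\sigma_eG_e$. The number of disagreements in $F$ is exactly

$$\tfrac12\Big(W_F-\sum_{e\in F}\sigma_eH_e\Big).$$

The last sum consists of independent fair signs. Hence

$$\Pr(\text{at least }a\text{ disagreements in }F)\le\Pr(W_F\ge a)+e^{-a^2/2|F|}.\tag{3}$$

Under $\mu$, the function $W_F$ is also a sum of independent fair signs.

Suppose $\Lambda\le\Lambda_0$. Let $\mathcal T$ contain all graphs, and apply this coupling to $\nu$. A given node has $t$ or more disagreements with probability at most $(e^k+1)e^{-\theta/2}$. If $c\Lambda_0^2\le1/4$, this is $o(1/N)$, and Theorem 2 follows.

From now on, $\Lambda=\ln(\theta/B)>\Lambda_0$. Put

$$R=\lceil\Lambda^2\rceil,\qquad h=R^2.$$

Since $\Lambda\le\ln\theta$ and $\ln N\le\sqrt\theta$, we have $h\ln N=o(\theta)$.

The plan is to isolate at most $h$ nodes at which the greedy coupling may fail. Their pairs are coupled first, by a method that uses the symmetry of $\mathcal A$.

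### B.3 Typical graphs

Colour the nodes independently and uniformly with $R$ colours. A *block* is the set of nodes with a given name and a given colour. For a set $J$ of nodes and $u\notin J$, write $\chi_J(u)=\prod_{v\in J}G_{uv}$.

Call $G$ *balanced* for a colouring if every nonempty set $S$ of at most $h$ nodes satisfies

$$\sum_{\text{blocks }C}\ \max_{\emptyset\ne J\subseteq S}\Big|\sum_{u\in C\setminus S}\chi_J(u)\Big|\ \le\ Q,\qquad Q=2\sqrt{hNBR}+2\sqrt{hN\ln N}.\tag{4}$$

Fix the colouring and $S$, and let $G$ be uniform. There are at most $BR$ blocks. By (F2) and Cauchy–Schwarz, the left side of (4) has mean at most $2\sqrt{hNBR}$. Changing one node's pairs to $S$ changes it by at most $2$. So (F1) shows that (4) fails with probability at most $N^{-2h}$. There are at most $N^h$ sets $S$.

Let $\mathcal T$ consist of the graphs that are balanced for at least $9/10$ of the colourings. This set is $\Gamma$-invariant. Markov's inequality gives $\mu(\mathcal T)\ge1-10N^{-h}$.

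### B.4 Isolating the heavy nodes

Call a pair *early* if its ends have different colours, and *late* otherwise. Let $E$ and $Z$ be the sets of early and late pairs. Let $E_v$ and $Z_v$ be those that contain $v$.

For $G\sim\nu$ and disjoint sets $F,F'$ of pairs, define the entropy deficit

$$d(F\mid F')=|F|\ln2-\operatorname{Ent}(G_F\mid G_{F'}),$$

where $\operatorname{Ent}$ is Shannon entropy in nats. The deficit obeys the chain rule, increases with $F'$, and lies in $[0,k]$. We claim that, on average over colourings,

$$\mathbb E\sum_vd(E_v\mid E\setminus E_v)\le2Rk.\tag{5}$$

Fix the colours of all nodes except $v$. This fixes $E'=E\setminus E_v$. Split the set $F$ of all pairs at $v$ into $F_1,\dots,F_R$, by the colour of the other end. Then

$$d(E_v\mid E')\le d(F\mid E')\le\sum_{i=1}^Rd\big(F_i\mid E'\cup(F\setminus F_i)\big).$$

The $i$th term is the value of $d(Z_v\mid E)$ when $v$ has colour $i$. So the sum is $R$ times the average of $d(Z_v\mid E)$ over the colour of $v$. Each late pair lies in exactly two of the sets $Z_v$, so (F3) gives

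$$\sum_vd(Z_v\mid E)\le2d(Z\mid E)\le2k.$$

This proves (5).

Define the likelihood ratio

$$\rho_v(G)=2^{|E_v|}\,\nu(G_{E_v}\mid G_{E\setminus E_v}),$$

and call $v$ *heavy* in $G$ if $\ln\rho_v\ge\theta/64$. We have $\mathbb E_\nu\ln\rho_v=d(E_v\mid E\setminus E_v)$ and $\mathbb E_\nu\rho_v^{-1}\le1$. Markov's inequality, applied to the nonnegative variable $\ln\rho_v-1+\rho_v^{-1}$, gives

$$\nu(v\text{ is heavy})\le\frac{d(E_v\mid E\setminus E_v)}{\theta/64-1}.$$

By (5), the expected number of heavy nodes is at most $130Rk/\theta\le130ch$. For small $c$, this is at most $h/10$.

Let $S(G)$ consist of $X$ and the heavy nodes. Draw $G\sim\nu$ and the colouring independently. With probability at least $4/5-o(1)$, the graph is balanced, $|S(G)|\le h$, and every colour has at most $2N/R$ nodes.

We can therefore fix a colouring with at most $2N/R$ nodes of each colour, and a set $S\ni X$ of at most $h$ nodes, such that

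$$\nu\big(G\text{ is balanced and }S(G)=S\big)\ge\frac1{2N^h}.$$

Let $\nu'$ be $\nu$ conditioned on this event. Since $h\ln N=o(\theta)$ and $k\ge c\theta$,

$$\nu'\le2N^h\nu\le e^{2k}\mu.\tag{6}$$

Every permutation that fixes $S$ pointwise and preserves each block preserves both $\nu$ and the conditioning event. So it preserves $\nu'$.

### B.5 The coupling

The following lemma is proved in Appendix C.

**Lemma 1.** *Let $P$ be a distribution on $\{\pm1\}^m$ with relative entropy $\kappa$, in nats, from the uniform distribution. Suppose $|\mathbb E_P\prod_{i\in J}x_i|\le\varepsilon$ for every nonempty $J$. For every real $s\ge1$, there is a coupling of $x\sim P$ with a uniform $y$ such that, for all $i$,*

$$\Pr(x_i\ne y_i)\le\frac{9(\sqrt\kappa+\kappa)}{s}+3e^{3s}\varepsilon.$$

We call the least such $\varepsilon$ the *bias* of $P$.

We generate $G\sim\nu'$ and $H$ in three phases. At each step, the new entries of $G$ have their conditional law given the earlier entries of $G$. The new entries of $H$ are uniform given the whole past. Thus $H\sim\mu$.

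**Phase 1: early pairs with exactly one end in $S$.** Visit the nodes $u\notin S$ in a fixed order, and reveal together the early pairs between $u$ and $S$. Let $\kappa_u$ and $\varepsilon_u$ be the relative entropy and the bias of their conditional law. Couple them by Lemma 1 with $s=\Lambda/24$. Each of these pairs disagrees with conditional probability at most

$$p_u=\frac{216(\sqrt{\kappa_u}+\kappa_u)}{\Lambda}+3e^{\Lambda/8}\varepsilon_u.$$

The chain rule, (6) and Cauchy–Schwarz give

$$\sum_u\mathbb E\kappa_u\le2k\le2c\,t\Lambda,\qquad \sum_u\mathbb E\sqrt{\kappa_u}\le\sqrt{2kN}\le\sqrt{2c}\;t\Lambda.$$

To bound the biases, let $u$ lie in block $C$. Let $U$ be the set of unvisited nodes of $C\setminus S$, including $u$, and put $r=|U|$. Permutations of $U$ preserve $\nu'$ and leave the revealed entries unchanged. So $\chi_J(u)$ has the same conditional mean as the average of $\chi_J$ over $U$. Hence

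$$\mathbb E\varepsilon_u\le\mathbb E\max_{\emptyset\ne J\subseteq S}\Big|\frac1r\sum_{u'\in U}\chi_J(u')\Big|.$$

Condition on the multiset of vectors $(G_{u'v})_{v\in S}$ for $u'\in C\setminus S$. By symmetry, the vectors indexed by $U$ are a sample from it without replacement. By (F2),

$$\mathbb E\varepsilon_u\le\frac1{|C\setminus S|}\,\mathbb E\max_{\emptyset\ne J\subseteq S}\Big|\sum_{u'\in C\setminus S}\chi_J(u')\Big|+2\sqrt{h/r}.$$

Within a block, $r$ takes each of the values $1,\dots,|C\setminus S|$ once. Summing over all nodes and using (4),

$$\sum_u\mathbb E\varepsilon_u\le Q+4\sqrt{hNBR}\le3Q.$$

Now $\sqrt{NB}=te^{-\Lambda/2}$ and $\sqrt{N\ln N}\le t\theta^{-1/4}\le te^{-\Lambda/4}$. So $Q\le4R^{3/2}e^{-\Lambda/4}t$, and

$$\mathbb E\sum_up_u\le\Big(216(\sqrt{2c}+2c)+36R^{3/2}e^{-\Lambda/8}\Big)t\le\frac t{64},$$

provided $\Lambda_0$ is large and $c$ is small. Thus $\sum_up_u\le t/16$ with probability at least $3/4$.

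For $v\in S$, let $Y_v$ count its disagreements in this phase. Each $p_u$ is determined before its step, and $1+(e-1)p\le e^{2p}$. Therefore $\mathbb E\exp(Y_v-2\sum_up_u)\le1$, which gives

$$\Pr\Big(Y_v\ge t/4\ \text{ and }\ \sum_up_u\le t/16\Big)\le e^{-t/8}.$$

With probability at least $3/4-o(1)$, every node of $S$ has fewer than $t/4$ disagreements in this phase. A node outside $S$ lies in at most $h$ pairs of this phase.

**Phase 2: the other early pairs.** Continue with the greedy coupling. A node of $S$ lies in at most $h$ pairs of this phase.

For $v\notin S$, let $F$ be its pairs in this phase. No late pair has been revealed yet, so $W_F$ is a function of $G_E$.

Let $\nu_v$ be the law under which $G_{E\setminus E_v}$ has its $\nu$-distribution, while $G_{E_v}$ is independent and uniform. The $\nu$-distribution of $G_E$ has density $\rho_v$ with respect to $\nu_v$. Under $\nu_v$, conditionally on $G_{E\setminus F}$, the function $W_F$ is a sum of independent fair signs.

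The node $v$ is not heavy in any graph in the support of $\nu'$. Therefore

$$\nu'(W_F\ge t/4)\le2N^h\,\nu\big(W_F\ge t/4,\ \rho_v<e^{\theta/64}\big)\le2N^he^{\theta/64}e^{-\theta/32}=o(1/N).$$

By (3), with probability $1-o(1)$, every node outside $S$ has fewer than $t/4$ disagreements in this phase.

**Phase 3: the late pairs.** Continue with the greedy coupling. Every node lies in at most $2N/R$ late pairs. By (3) and (6), it has $t/4$ or more disagreements among them with probability at most

$$(e^{2k}+1)\,e^{-\theta R/64}.$$

Since $k\le c\theta R$, this is $o(1/N)$ when $c\le1/256$.

Altogether, with probability at least $3/4-o(1)$, every node has at most $t/2+h\le t$ disagreements. Since $G\in\mathcal A$ and $H$ is uniform, Theorem 2 follows. ∎

## C A Transportation Inequality for Small Bias

We prove Lemma 1. We may assume $e^{3s}\varepsilon\le1$, since otherwise the bound exceeds $1$. Let $f$ be the density of $P$. Expectations, inner products and $L^2$ norms refer to the uniform measure. Write $x^i$ for $x$ with coordinate $i$ flipped.

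### C.1 The dual problem

By the minimax theorem, it is enough to find, for each probability vector $(w_i)$, a coupling for which $\sum_iw_i\Pr(x_i\ne y_i)$ obeys the bound. By continuity we may take all $w_i>0$. By Kantorovich duality, the least value of this sum is the maximum of $\langle g,f-1\rangle$ over functions $g$ with

$$|g(x)-g(x^i)|\le w_i\quad\text{for all }x\text{ and }i.$$

Fix such a $g$. Order the coordinates by decreasing weight, so that $w_i\le1/i$. Put $D_ia(x)=(a(x)-a(x^i))/2$, write $\hat a(J)$ for the Fourier coefficients of $a$, and define

$$\lambda_J=\sum_{i\in J}\frac1{w_i},\qquad \mathcal E(a,b)=\sum_J\lambda_J\,\hat a(J)\hat b(J)=\sum_i\frac{\langle D_ia,D_ib\rangle}{w_i}.$$

Write $\mathcal E(a)=\mathcal E(a,a)$. Since $|D_ig|\le w_i/2$, we have $\mathcal E(g)\le1/4$.

Call $J$ *low* if $\lambda_J\le s^2$. As $\lambda_J\ge\sum_{i\in J}i$, the number of low sets is at most

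$$\sum_Je^{s-\lambda_J/s}\le e^s\prod_{i\ge1}(1+e^{-i/s})\le e^{2s}.\tag{7}$$

### C.2 The square root of the density

Let $\varphi=\sqrt f-1$. We claim that

$$\|\varphi\|\le e^s\varepsilon+\frac4s\sqrt{\mathcal E(\varphi)}.\tag{8}$$

Write $\varphi=a+b$, where $a$ is the part of the Fourier expansion on low sets. Then $\|b\|\le\sqrt{\mathcal E(\varphi)}/s$. By (7) and Cauchy–Schwarz, $\sum_J|\hat a(J)|\le e^s\|a\|$. Every Fourier coefficient of $f-1$ has absolute value at most $\varepsilon$, so

$$|\langle f-1,a\rangle|\le e^s\varepsilon\|a\|,\qquad |\langle f-1,a^2\rangle|\le e^{2s}\varepsilon\|a\|^2\le\|a\|^2.$$

The second estimate gives $\|a\sqrt f\|\le\sqrt2\,\|a\|$. Using $f-1=(\sqrt f+1)(a+b)$, we obtain

$$\begin{aligned}\|a\|^2\le\mathbb E\big[(\sqrt f+1)a^2\big]&=\langle f-1,a\rangle-\big\langle(\sqrt f+1)a,\,b\big\rangle\\&\le\|a\|\big(e^s\varepsilon+(1+\sqrt2)\|b\|\big).\end{aligned}$$

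Together with $\|\varphi\|\le\|a\|+\|b\|$, this proves (8).

### C.3 The heat flow

Let $T_\tau$ multiply the coefficient of $J$ by $e^{-\tau\lambda_J}$. This is the Markov semigroup that resamples coordinate $i$ at rate $1/w_i$. Put $f_\tau=T_\tau f$ and $\varphi_\tau=\sqrt{f_\tau}-1$.

The relative entropy of $f_\tau$ falls from $\kappa$ to $0$, at rate $\mathcal E(f_\tau,\ln f_\tau)$. The inequality $(p-q)(\ln p-\ln q)\ge4(\sqrt p-\sqrt q)^2$ therefore gives

$$\int_0^\infty\mathcal E(\varphi_\tau)\,d\tau\le\frac\kappa4.\tag{9}$$

Since $\lambda_J\ge1$ for nonempty $J$, the density $f_\tau$ has bias at most $\varepsilon e^{-\tau}$. Apply (8) to each $f_\tau$. By (9) and Minkowski's inequality,

$$\Phi:=\Big(\int_0^\infty\|\varphi_\tau\|^2\,d\tau\Big)^{1/2}\le e^s\varepsilon+\frac{2\sqrt\kappa}{s}.\tag{10}$$

Put $g_\tau=(g-T_\tau g)/\tau$. For every $\lambda>0$, we have $\int_0^\infty(e^{-\tau\lambda}-e^{-2\tau\lambda})\,d\tau/\tau=\ln2$. Expanding in the Fourier basis,

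$$(\ln2)\,\langle g,f-1\rangle=\int_0^\infty\langle g_\tau,f_\tau-1\rangle\,d\tau=\int_0^\infty\Big(2\langle g_\tau,\varphi_\tau\rangle+\langle g_\tau,\varphi_\tau^2\rangle\Big)d\tau.\tag{11}$$

For the first term of (11), note that

$$\int_0^\infty\|g_\tau\|^2\,d\tau\le\sum_J\hat g(J)^2\int_0^\infty\min\{\lambda_J,1/\tau\}^2\,d\tau=2\mathcal E(g)\le\frac12.$$

By Cauchy–Schwarz, this term contributes at most $\sqrt2\,\Phi$.

For the second term, let $\bar g_\tau=\tau^{-1}\int_0^\tau T_\sigma g\,d\sigma$. Comparing Fourier coefficients shows that $\langle g_\tau,\varphi_\tau^2\rangle=\mathcal E(\bar g_\tau,\varphi_\tau^2)$. The operator $T_\sigma$ commutes with $D_i$ and contracts the supremum norm, so $|D_i\bar g_\tau|\le w_i/2$. Also $D_i(\varphi_\tau^2)(x)=D_i\varphi_\tau(x)\,(\varphi_\tau(x)+\varphi_\tau(x^i))$. Hence

$$\langle g_\tau,\varphi_\tau^2\rangle\le\frac12\sum_i\mathbb E|D_i(\varphi_\tau^2)|\le\|\varphi_\tau\|\sum_i\|D_i\varphi_\tau\|\le\|\varphi_\tau\|\sqrt{\mathcal E(\varphi_\tau)},$$

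where the last step uses $\sum_iw_i=1$. By (9), this term contributes at most $\Phi\sqrt\kappa/2$.

Combining (10) and (11),

$$\langle g,f-1\rangle\le3(1+\sqrt\kappa)\Big(e^s\varepsilon+\frac{2\sqrt\kappa}s\Big)\le\frac{9(\sqrt\kappa+\kappa)}s+3e^s\varepsilon,$$

because $e^s\varepsilon\le e^{-2s}\le1/s$. This proves Lemma 1, and completes the proofs of Theorems 1 and 2. ∎
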